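\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sz}{\mathbb{S}_0}
\newcommand{\xb}{\bar{\bm{x}}}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle #1|}

\title{A direct proof of universality for the duplication-free quantum neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The duplication-free quantum neural network (DQNN) applies classical sigmoid functions to expectation values of a single data register. Its universality theorem, due to Hou, Zhou, Li, Jin and Wang, says that it approximates every square-integrable function. The existing arguments proceed by duality or rely on the universality of classical networks. We give a short constructive proof that needs neither. On the set of pure states, one neuron is a bump whose total mass does not depend on its position. Averaging the target against this bump nearly reproduces the target, and a Riemann sum for the average is already a DQNN. The proof holds for every finite data measure and every circuit, and it uses only rank-one projectors, one slope and one threshold.
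\end{abstract}

\section{Introduction}

A family of neural networks is called universal if it can approximate any target function to any accuracy. For classical networks with one hidden layer, this has been proved by duality and Fourier analysis~\cite{cybenko} and by the Stone--Weierstrass theorem~\cite{hsw}. An argument using only compactness and continuity is known for three hidden layers~\cite{monico}. For quantum neural networks there is a further obstacle, since an expectation value is linear in the density matrix. Quantum circuit learning~\cite{qcl} and circuit-centric classifiers~\cite{ccq} obtain nonlinearity from several copies of the input. Hou, Zhou, Li, Jin and Wang~\cite{hou} obtain it instead from classical sigmoids placed after the measurement, and call their model the duplication-free quantum neural network (DQNN).

The main theorem of~\cite{hou} is that the DQNN is universal in $L^2$. The argument there is by contradiction. It combines the Hahn--Banach theorem, the Riesz representation theorem, an estimate excluding an antipodal cap, and dominated convergence. The later version~\cite{hou2} also argues by duality. Another approach, taken for a related hybrid model in~\cite{witness}, is to describe the state by a classical vector and quote the classical universality theorem, which then does all the work.

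In this work, we prove the theorem by integrating one pointwise inequality and taking a Riemann sum. The ingredients are not new. That a steep neuron selects a small cap was observed in~\cite{hou}. Smoothing with a concentrated kernel goes back to Weierstrass. The closest earlier argument is that of Park and Sandberg~\cite{park}, who follow such a smoothing by a Riemann sum to treat radial basis networks on $\mathbb{R}^d$; density of the rotates of a kernel on a sphere is studied in~\cite{sun}. Our contribution is to carry out this argument on the space of all pure states, where the DQNN is itself a radial basis network and unitary symmetry replaces the geometric estimates.

\section{DQNN and its state space}

We first recall the model of~\cite{hou}. The data lie in a Borel subset $G$ of a ring $\{\bm{x}\in\mathbb{R}^d:0<\kappa_1\le|\bm{x}|\le\kappa_2\}$. Each point is stored in $n$ qubits, with $d<2^n$, as the unit vector
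\begin{equation}\label{encoding}
\ket{\xb}=\frac1\gamma\Big(x_1,\dots,x_d,\frac{|\bm{x}|}{1+|\bm{x}|},0,\dots,0\Big)^T,
\end{equation}
where $\gamma>0$ is the normalization. These vectors form the set $\Sz$. Given a circuit $U=U(\bm\theta)$ and observables $B_1,\dots,B_N$, the network outputs
\begin{equation}\label{output}
Q(\xb)=\sum_{i=1}^N\alpha_i\,\sigma\big(a_i(\langle B_i\rangle-c_i)\big),\qquad
\langle B_i\rangle=\bra{\xb}U^\dagger B_iU\ket{\xb},
\end{equation}
where $\sigma(t)=1/(1+e^{-t})$, $\alpha_i\in\mathbb{R}$, $a_i>2$ and $c_i\in[0,1]$.

Let $\PP$ be the compact set of all pure states, that is, of rank-one orthogonal projectors on $\mathbb{C}^{2^n}$. In the Hilbert--Schmidt norm,
\begin{equation}\label{distance}
\|\rho-\tau\|^2=2-2\Tr\rho\tau\qquad(\rho,\tau\in\PP).
\end{equation}
Because $\bar x_{d+1}>0$, the map $\xb\mapsto\rho=\ket{\xb}\bra{\xb}$ has the continuous inverse $\bar x_j=\rho_{j,d+1}/\sqrt{\rho_{d+1,d+1}}$. We therefore regard $\Sz$ as a Borel subset of $\PP$. Nothing else about the encoding will be used.

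Finally, let $\nu$ be the distribution of $\ket{\xi}\bra{\xi}$ for a uniformly random unit vector $\xi$. This probability measure on $\PP$ is unitarily invariant and is positive on nonempty open sets. Any pure state is carried to any other by a unitary, so \emph{the integral of a function of $\Tr\rho\tau$ against $d\nu(\tau)$ does not depend on $\rho$}.

\section{Universality of DQNN}

\begin{theorem}\label{main}
Let $\mu$ be a finite Borel measure on $\Sz$, let $f\in L^2(\Sz,\mu)$ be real-valued, and let $\epsilon>0$. For every unitary $U$ there are $N\in\mathbb{N}$, rank-one projectors $B_i$, weights $\alpha_i\in\mathbb{R}$, a slope $a>2$ and a threshold $c\in(0,1)$ such that
\begin{equation}\label{goal}
\int_{\Sz}\Big|\sum_{i=1}^N\alpha_i\,\sigma\big(a(\langle B_i\rangle-c)\big)-f(\xb)\Big|^2d\mu(\xb)<\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
For a finite Borel measure on a compact metric space, the continuous functions are dense in $L^2$~\cite[Theorems 2.18 and 3.14]{rudin}. Viewing $\mu$ as a measure on $\PP$, we thus only need to approximate a continuous $h:\PP\to\mathbb{R}$ uniformly. By scaling, assume $|h|\le1$.

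Fix $\eta>0$. By~\eqref{distance} and uniform continuity, there is $\delta\in(0,1)$ such that $|h(\tau)-h(\rho)|\le\eta$ whenever $\Tr\rho\tau\ge1-2\delta$. Put $c=1-\delta$ and $k(\rho,\tau)=\sigma\big(a(\Tr\rho\tau-c)\big)$. If $\Tr\rho\tau<1-2\delta$, then $k(\rho,\tau)\le e^{-a\delta}$. Hence, for all $\rho,\tau\in\PP$,
\begin{equation}\label{pointwise}
k(\rho,\tau)\,|h(\tau)-h(\rho)|\le\eta\,k(\rho,\tau)+2e^{-a\delta}.
\end{equation}

By symmetry, the numbers $W=\int k(\rho,\tau)\,d\nu(\tau)$ and $v=\nu\{\tau:\Tr\rho\tau>c\}>0$ do not depend on $\rho$. Since $\sigma(t)\ge\frac12$ for $t\ge0$, we have $W\ge v/2$. Integrating~\eqref{pointwise} and dividing by $W$ gives
\begin{equation}\label{average}
\Big|\frac1W\int k(\rho,\tau)h(\tau)\,d\nu(\tau)-h(\rho)\Big|\le\eta+\frac{4e^{-a\delta}}{v}.
\end{equation}
As $v$ does not involve $a$, we can fix $a>2$ so that the right side is at most $2\eta$.

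The function $k(\rho,\tau)h(\tau)/W$ is uniformly continuous on $\PP\times\PP$. Partition $\PP$ into nonempty Borel sets $A_1,\dots,A_N$ of sufficiently small diameter, and pick $\tau_i\in A_i$. The resulting Riemann sum is within $\eta$ of the integral for every $\rho$, so
\begin{equation}\label{network}
\Big|\sum_{i=1}^N\frac{\nu(A_i)h(\tau_i)}{W}\,\sigma\big(a(\Tr\rho\tau_i-c)\big)-h(\rho)\Big|\le3\eta\qquad(\rho\in\PP).
\end{equation}
With $B_i=U\tau_iU^\dagger$ we have $\langle B_i\rangle=\Tr\rho\tau_i$, so this sum is a network of the required form.
\end{proof}

Theorem~\ref{main} contains Theorem~1 of~\cite{hou}. The statement there is printed with $\sigma(a_i\langle B_i\rangle-c_i)$, whereas the model and the proof use the bracketing in~\eqref{output}. The printed form follows by taking the observables $B_i-cI$ and the thresholds $c_i=0$. The proof in~\cite{hou} aims at the sharper conclusion that rank-one projectors suffice in~\eqref{output}, and this is what we have shown. The measure $\mu$ is not specified in~\cite{hou}. Its finiteness is exactly the condition for the neurons to lie in $L^2$, since each is bounded between two positive constants. Moreover, \eqref{network} holds on all of $\PP$, so it also covers data given directly as complex pure states.

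The direct construction also avoids a gap. The argument in~\cite{hou} takes a nonzero $g\in L^2$ orthogonal to all neurons, and assumes that $g$ or $-g$ exceeds a positive constant on some ball. A general $L^2$ function need not do so, as the indicator of a closed nowhere dense set of positive surface measure shows. Above, continuity is required only of $h$, which we are free to choose.

We remark that if one gives up rank one and quotes a density theorem, the exponential tail of $\sigma$ offers a shortcut. For Hermitian $H$, we have $e^s\sigma(\Tr\rho(H-sI))\to e^{\Tr\rho H}$ uniformly on $\PP$ as $s\to\infty$. These exponentials span an algebra that contains the constants and separates points, and such an algebra is dense in $C(\PP)$ by the Stone--Weierstrass theorem. This use of exponentials is classical~\cite{diaconis}. The proof of Theorem~\ref{main} assumes less and gives more: the kernel estimate by which one would prove Weierstrass's theorem is made once, on the network itself.

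\section{Circuit complexity of the construction}

The proof of Theorem~\ref{main} is complete, and this section only records two by-products. The first is a bound on the number of observables. Suppose that $\mu$ is a probability measure, that $0<\epsilon<1$, and that $f$ is the restriction of a function $h$ on $\PP$ with $|h|\le1$ and $|h(\rho)-h(\tau)|\le\|\rho-\tau\|$. Then~\eqref{goal} can be achieved with
\begin{equation}\label{count}
N=\big\lceil(32/\epsilon)^{2^n}\big\rceil .
\end{equation}
To see this, take $\delta=\epsilon/32$ and $\eta=2\sqrt\delta$, as~\eqref{distance} permits. The squared moduli of the coordinates of a uniform complex unit vector are uniform on the probability simplex, so $v=\delta^{2^n-1}$. Following the sampling method of~\cite{barron,igelnik}, replace the Riemann sum by drawing the $\tau_i$ independently from $\nu$ and setting $\alpha_i=h(\tau_i)/(NW)$. At each $\rho$, the output has bias at most $2\eta$ by~\eqref{average}. Its variance is at most $1/(NW)\le2/(Nv)$, because $k^2\le k$. The expectation of the integral in~\eqref{goal} is therefore at most
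\[
16\delta+\frac{2}{Nv}\le18\delta<\epsilon,
\]
so some draw succeeds. We do not claim that~\eqref{count} is optimal.

The second concerns the type of measurement. The architecture in~\cite{hou} is described with Pauli observables, although its universality proof uses arbitrary rank-one projectors, as ours does. Appendix~\ref{pauli} shows that the sum in~\eqref{network} is produced exactly by one unitary and $N$ distinct Pauli observables, if $\lceil\log_2(N+1)\rceil$ qubits in the state $\ket{0}$ are added. This only appends zeros in~\eqref{encoding}, and the data are still not duplicated.

\section{Conclusion}

We have derived the universality of the DQNN from the unitary symmetry of pure states and one pointwise inequality. The proof gives the weights explicitly and uses no duality, Fourier analysis, polynomial approximation or earlier universality theorem. It does not address which targets can be reached with a shallow circuit and few observables.

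\appendix
\section{The realization by Pauli observables}\label{pauli}

We use the standard Naimark dilation of a measurement, written out in full. Let $r=\lceil\log_2(N+1)\rceil$ and choose distinct nonzero strings $s_1,\dots,s_N\in\{0,1\}^r$. With $\tau_i$ and $c$ as in~\eqref{network}, put
\[
H_i=\frac{\tau_i-cI}{N},\qquad
E_z=2^{-r}\Big(I+\sum_{i=1}^N(-1)^{s_i\cdot z}H_i\Big)\quad(z\in\{0,1\}^r).
\]
Each $H_i$ has operator norm at most $1/N$, so $E_z\ge0$. Orthogonality of the characters $z\mapsto(-1)^{s\cdot z}$ gives
\[
\sum_zE_z=I,\qquad\sum_z(-1)^{s_i\cdot z}E_z=H_i .
\]
By the first identity, $\ket{0^r}\otimes\ket{\psi}\mapsto\sum_z\ket{z}\otimes\sqrt{E_z}\ket{\psi}$ is an isometry, and so extends to a unitary $U$. Let $B_i$ be the product of the Pauli $Z$ operators on those added qubits where $s_i$ has a $1$. By the second identity, on the input $\ket{0^r}\otimes\ket{\xb}$,
\[
\langle B_i\rangle=\bra{\xb}H_i\ket{\xb}=\frac{\Tr\rho\tau_i-c}{N}.
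\]
Thus $a_i=Na$ and $c_i=0$ reproduce the sum in~\eqref{network}, under either bracketing of the sigmoid. The output depends continuously on $U$, uniformly in the input. It is therefore enough that the ansatz approximates every unitary, as is assumed in~\cite{hou}.

\end{document}
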